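# A balance law for the onset of chaos in driven random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large random network of rate neurons driven by white noise turns chaotic when the variance of a neuron's recurrent input overtakes the variance of its activity. Schuecker, Goedeke, and Helias obtained this criterion from a path integral for two replicas and the ground state of a Schrödinger operator. We give an elementary proof, in the same stationary mean-field setting, that uses neither. The mean-field equations follow from Gram–Schmidt orthogonalization and the law of large numbers. The criterion then follows from one identity: a positive measure of the size of a perturbation changes at a rate equal to the squared distance between trajectories times the difference of the two variances. This fixes the sign of the Lyapunov exponent in the entire phase diagram.

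---

Randomly coupled rate neurons become chaotic once their coupling is strong enough [1], and a fluctuating input postpones this transition [2, 3]. For continuous-time networks driven by white noise, Schuecker, Goedeke, and Helias [4] located the transition exactly. Their main result is that the maximum Lyapunov exponent of the stationary mean-field state crosses zero where $g^2\langle\phi(x)^2\rangle=\langle x^2\rangle$. Here $g$ is the coupling strength, $\phi$ the transfer function, and $x$ the activity of a neuron.

Their derivation has two stages. First, saddle points of disorder-averaged path integrals give mean-field equations for one network and, following Derrida and Pomeau [5], for two copies of it. Second, a separation ansatz turns the growth of the distance between the copies into a Schrödinger eigenvalue problem. Counting nodes identifies a ground state of zero energy, and perturbation theory gives the sign of the exponent nearby. The Schrödinger route goes back to Ref. [1] and has remained the standard one [6–8], including in a recent extension to colored noise [9]. For the autonomous network, a cavity calculation now gives the whole Lyapunov spectrum [10]. Rigorous mean-field limits for such networks have been obtained by large deviations [11, 12]; see Ref. [13] for a review.

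Here we replace both stages by direct arguments. For the first we use Gaussian conditioning, due to Bolthausen [14] and Bayati and Montanari [15]. Its application to discretized dynamics [16, 17] and its formulation with independent Gaussian vectors [18, 19] are known. It is especially short in our case, because the transpose of the coupling matrix never occurs.

For the second stage we derive a balance law, Eq. (17), whose source term contains the difference of the two variances. We take from Refs. [1, 4] the mechanical picture of the autocorrelation and the observation that its derivative solves the linearized equation. We use this derivative as a multiplier, in the manner of Riemann's method for hyperbolic equations [20]. The resulting law, which we have not seen elsewhere, makes the eigenvalue problem unnecessary.

The setting is that of Ref. [4]: the network size tends to infinity before time does, and the mean-field state is assumed to be stationary. The proof consists of Sections I–III and Appendix A. Appendices B and C are supplements on which it does not depend.

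## I. Mean-field description of the network

The network consists of $N$ neurons that obey

$$
\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\,\phi(x_j)+\xi_i(t),\qquad \phi=\tanh. \tag{1}
$$

The couplings $J_{ij}$, $i\ne j$, are independent centered Gaussians of variance $g^2/N$, and $J_{ii}=0$. The inputs are Gaussian white noises with $\langle\xi_i(t)\xi_j(s)\rangle=2\sigma^2\delta_{ij}\delta(t-s)$. Throughout, $g,\sigma>0$. We write $\mathbf x\cdot\mathbf y=N^{-1}\sum_i x_iy_i$ and $\|\mathbf x\|^2=\mathbf x\cdot\mathbf x$.

The network starts at time $-T$ from independent centered Gaussian values of a fixed variance. To probe its stability, we displace it at time zero by $\alpha\epsilon\mathbf v$, where $\alpha\in\{-1,0,+1\}$ and $\mathbf v$ is a standard Gaussian vector. Couplings, inputs, initial values, and $\mathbf v$ are mutually independent and are shared by the three copies $\mathbf x^\alpha$. Integrating (1) gives

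$$
\mathbf x^\alpha(t)=\mathbf b^\alpha(t)+J\mathbf w^\alpha(t),\qquad
\mathbf w^\alpha(t)=\int_{-T}^t e^{t'-t}\phi(\mathbf x^\alpha(t'))\,dt'. \tag{2}
$$

Here $\mathbf b^0$ solves (1) with $J=0$, and $\mathbf b^\alpha(t)=\mathbf b^0(t)+\alpha\epsilon\, e^{-t}\,1_{t\ge0}\,\mathbf v$. The components $b_i=(b_i^\alpha)_\alpha$ are independent copies of one centered Gaussian process $b$.

In Appendix A we prove that there is a centered Gaussian process $x^\alpha(t)$, indexed by $\alpha$ and $t$, such that

$$
\mathbf x^\alpha(t)\cdot\mathbf x^\beta(s)\to\langle x^\alpha(t)x^\beta(s)\rangle \tag{3}
$$

in probability as $N\to\infty$, and

$$
\langle x^\alpha(t)x^\beta(s)\rangle=\langle b^\alpha(t)b^\beta(s)\rangle
+g^2\int_{-T}^t\!dt'\int_{-T}^s\!ds'\,e^{t'-t+s'-s}\,\langle\phi(x^\alpha(t'))\phi(x^\beta(s'))\rangle. \tag{4}
$$

As in Ref. [4], we assume that the unperturbed process $x=x^0$ is stationary when the start lies in the remote past:

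$$
\langle x(t)x(s)\rangle\to c(t-s)\qquad(T\to\infty). \tag{5}
$$

Nothing is assumed about the shape or decay of $c$. We set $c_0=c(0)$.

## II. Decay of the autocorrelation

Let $f_u(r)=\langle u(x)u(x')\rangle$, where $x,x'$ are centered and jointly Gaussian with variances $c_0$ and covariance $r$. Price's theorem [21] states that $f_u'=f_{u'}$ for smooth $u$ with bounded first and second derivatives. Moreover, $f_u(r)\ge0$ for $r\ge0$. Indeed, $x$ and $x'$ are then a common Gaussian plus independent Gaussians of equal variance, and averaging over the independent parts first gives a square.

Hence $F=g^2f_\phi$ satisfies $F(0)=0$ and $0<F'\le g^2$. It is convex on $[0,c_0]$, because $F''=g^2f_{\phi''}$.

As $T\to\infty$, the covariance of $b^0$ tends to $\sigma^2e^{-|t-s|}$. Dominated convergence in (4) thus yields

$$
c(\tau)=\sigma^2e^{-|\tau|}+\frac12\int_{-\infty}^\infty e^{-|\tau-u|}F(c(u))\,du. \tag{6}
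$$

In particular, $\dot c$ is bounded and

$$
\ddot c=c-F(c)\quad(\tau>0),\qquad \dot c(0+)=-\sigma^2. \tag{7}
$$

*The autocorrelation decreases.* If $\dot c(\tau_1)=0$ for some $\tau_1>0$, the solution of (7) would be symmetric about $\tau_1$. At $2\tau_1$ it would reach $c_0$ with velocity $+\sigma^2$, contradicting $|c|\le c_0$. So $\dot c<0$ for all $\tau>0$. The limit $c(\infty)$ is the limiting variance of a long time average. It is therefore nonnegative, and $c>0$.

*It decays exponentially.* A bounded, strictly decreasing function on a half-line cannot be concave. Thus $\ddot c/c=\kappa^2$, with $\kappa>0$, at some lag. By convexity of $F$, the ratio $\ddot c/c=1-F(c)/c$ is at least $\kappa^2$ at all later lags. There the bounded function $\chi=\dot c+\kappa c$ obeys $\dot\chi\ge\kappa\chi$, so it cannot be positive. Hence $c=O(e^{-\kappa\tau})$.

*Its initial value is unique.* Equation (7) conserves $\dot c^2-c^2+2\int_0^cF$. Since $c\to0$, the velocity has a limit, which must be zero, so the conserved quantity vanishes. With $\Phi=\ln\cosh$, Price's theorem turns its value at $\tau=0$ into

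$$
\sigma^4=c_0^2-2\int_0^{c_0}F(r)\,dr=c_0^2-2g^2\operatorname{Var}\Phi(\sqrt{c_0}\,z), \tag{8}
$$

where $z$ is standard Gaussian. With an independent copy $z'$ of $z$, this reads

$$
1=\frac{\sigma^4}{c_0^2}+g^2\left\langle\Big(\int_{|z'|}^{|z|}\frac{\tanh(\sqrt{c_0}\,u)}{\sqrt{c_0}}\,du\Big)^{2}\right\rangle .
$$

The right-hand side decreases strictly from $\infty$ to $0$ as $c_0$ grows. Thus (8) has exactly one positive root, which increases continuously with $\sigma$.

The next section uses the quantities

$$
\Delta=F(c_0)-c_0=g^2\langle\phi(x)^2\rangle-c_0,\qquad q(\tau)=F'(c(\tau)),
$$

and, for $\tau\ge0$, the weights $p=-\dot c$ and $a=p+\dot p$. Equation (7) and its derivative give

$$
\dot a=a-qp,\qquad p(0)=\sigma^2,\qquad a(0)=\sigma^2+\Delta. \tag{9}
$$

Since $a$ is bounded, $a(\tau)=\int_\tau^\infty e^{\tau-u}q(u)p(u)\,du$. Together with the definition of $a$, this shows that

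$$
0\le a\le g^2c,\qquad \int_0^\infty a\,d\tau=c_0-\sigma^2. \tag{10}
$$

## III. Growth of perturbations and onset of chaos

The mean-field maximum Lyapunov exponent is the growth rate of the distance between the displaced copies:

$$
D(t)=\lim_{T\to\infty}\lim_{\epsilon\to0}\lim_{N\to\infty}\frac{\|\mathbf x^+(t)-\mathbf x^-(t)\|^2}{4\epsilon^2},
\qquad
\lambda_{\max}=\lim_{t\to\infty}\frac{\ln D(t)}{2t}. \tag{11}
$$

**Theorem.** *Let $g,\sigma>0$. In the stationary state (5), the variance $c_0$ is the unique positive root of (8), the limits (11) exist, and $\lambda_{\max}$ is negative, zero, or positive according as $\Delta$ is. The transition to chaos thus occurs exactly at*

$$
g^2\langle\phi(x)^2\rangle=c_0. \tag{12}
$$

Equations (8) and (12) are Eqs. (11) and (20) of Ref. [4]. The claim about $c_0$ was proved above. We prove the rest in three steps.

*Linearization.* With probability tending to one, $\|J\|\le3g$ (Appendix A). Gronwall's inequality in (2) then gives $\|\mathbf x^\pm(t)-\mathbf x^0(t)\|\le\epsilon\|\mathbf v\|e^{3gt}$ for $t\ge0$, while the copies coincide for $t<0$. By (3), the Gaussian variables $x^\pm-x$ have variance $O(\epsilon^2)$, and hence fourth moment $O(\epsilon^4)$. With $y=(x^+-x^-)/(2\epsilon)$, Taylor's formula gives

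$$
\frac{\phi(x^+)-\phi(x^-)}{2\epsilon}=\phi'(x)\,y+O(\epsilon)
$$

in the $L^2$ norm, uniformly on bounded time intervals.

The symmetry $\mathbf v\to-\mathbf v$ exchanges the displaced copies and fixes the unperturbed one. So $\langle x(t)y(s)\rangle=0$, and the jointly Gaussian processes $x$ and $y$ are independent. Taking differences in both indices of (4), we obtain

$$
\langle y(t)y(s)\rangle=e^{-t-s}+g^2\int_0^t\!dt'\int_0^s\!ds'\,e^{t'-t+s'-s}\langle\phi'(x(t'))\phi'(x(s'))\rangle\,\langle y(t')y(s')\rangle+O(\epsilon).
$$

On bounded functions on $[0,t]\times[0,s]$, the $n$th power of this integral operator has norm at most $(g^2ts)^n/n!^2$. We may therefore solve by iteration and take $\epsilon\to0$, then $T\to\infty$, term by term. The covariance of $y$ converges to the solution of

$$
k(t,s)=e^{-t-s}+\int_0^t\!dt'\int_0^s\!ds'\,e^{t'-t+s'-s}\,q(t'-s')\,k(t',s'), \tag{13}
$$

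and $D(t)=k(t,t)$. Explicitly,

$$
k(t,s)=e^{-t-s}\sum_{n\ge0}\ \int\limits_{\substack{0<t_1<\dots<t_n<t\\0<s_1<\dots<s_n<s}}\ \prod_{j=1}^n q(t_j-s_j)\,dt_j\,ds_j .
$$

All terms are nonnegative, and $k$ is a covariance function, so

$$
0<k(t,s)\le\sqrt{D(t)D(s)}. \tag{14}
$$

In the series for $D(t+s)$, keep only those configurations in which every point $(t_j,s_j)$ lies in $[0,t]^2$ or in $[t,t+s]^2$. This gives $D(t+s)\ge D(t)D(s)$. Thus $\ln D$ is continuous and superadditive, and it is at most $2gt$. By Fekete's lemma, $\lambda_{\max}$ exists.

*The balance law.* We measure the size of the perturbation by

$$
L(t)=\frac{\sigma^2}{2}D(t)+\int_0^t a(t-s)\,k(t,s)\,ds\ \ge\ \frac{\sigma^2}{2}D(t). \tag{15}
$$

Put $m=(\partial_t+1)k$. Equation (13) implies $m(t,0)=0$ and $(\partial_s+1)m=qk$. The symmetry of $k$ gives $m(t,t)=\frac12\dot D+D$. With $a,p,q$ evaluated at $t-s$, the product rule and (9) yield

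$$
\partial_t(ak)+\partial_s(pm)=(\dot a-a+qp)\,k+(a-p-\dot p)\,m=0. \tag{16}
$$

Integration over $0\le s\le t$ gives

$$
\frac{d}{dt}\int_0^t ak\,ds-(\sigma^2+\Delta)D+\sigma^2\Big(\frac12\dot D+D\Big)=0,
$$

that is,

$$
\boxed{\ \dot L(t)=\Delta\,D(t)\ },\qquad L(0)=\frac{\sigma^2}{2}. \tag{17}
$$

*The sign of the exponent.* Suppose first that $\Delta\ge0$. Then $L$ is nondecreasing, so $D(s)\le2L(t)/\sigma^2$ for all $s\le t$. By (14), $k(t,s)\le\sqrt{2D(t)L(t)}/\sigma$ for these $s$, including $s=t$. By (10), the total weight in (15) is at most $c_0$. Hence $L\le c_0\sqrt{2DL}/\sigma$, and

$$
\frac{\sigma^2}{2}D\le L\le\frac{2c_0^2}{\sigma^2}D .
$$

So $D$ and $L$ have the same growth rate, and $\dot L/L=\Delta D/L$ gives

$$
\frac{\sigma^2}{4c_0^2}\,\Delta\le\lambda_{\max}\le\frac{\Delta}{\sigma^2}. \tag{18}
$$

This settles both $\Delta>0$ and $\Delta=0$.

Suppose now that $\Delta<0$. The constant $K=\sigma^2/2+\int_0^\infty a(\tau)e^{\kappa\tau/2}d\tau$ is finite by (10). Let $\theta=\min(\kappa/2,|\Delta|/K)$. By (14),

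$$
L(s)\le\frac{\sigma^2}{2}D(s)+\frac12\int_0^s a(\tau)\,[D(s)+D(s-\tau)]\,d\tau .
$$

Multiplying by $e^{\theta s}$, integrating, and exchanging the integrals gives $\int_0^te^{\theta s}L\,ds\le K\int_0^te^{\theta s}D\,ds$. By (17), therefore,

$$
e^{\theta t}L(t)-L(0)=\int_0^te^{\theta s}(\theta L+\Delta D)\,ds\le(\theta K+\Delta)\int_0^te^{\theta s}D\,ds\le0 .
$$

With (15) this yields $D(t)\le e^{-\theta t}$, so $\lambda_{\max}<0$. The theorem is proved. ∎

The shape of the phase diagram follows. The ratio $\langle\phi(x)^2\rangle/c_0$ decreases strictly from $1$ to $0$ as $c_0$ grows. For $g\le1$ the network is thus stable at every input amplitude. For $g>1$, Eq. (12) has one positive root $c_*$, and $\Delta$ has the sign of $c_*-c_0$. At variance $c_*$, the function $F$ is convex, is not linear, and fixes $0$ and $c_*$. Hence $2\int_0^{c_*}F<c_*^2$, so (8) defines an amplitude $\sigma_c(g)>0$. Because $c_0$ increases with $\sigma$, the network is chaotic exactly for $\sigma<\sigma_c(g)$.

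The same convexity gives $g^2\langle\phi'(x)^2\rangle=F'(c_0)>1$ whenever $\Delta\ge0$. This is the local instability condition of Ref. [4]. Being strict on the transition curve, it persists for $\sigma$ slightly above $\sigma_c$. The locally expansive but nonchaotic regime reported there thus exists for every $g>1$.

## IV. Discussion

The balance law shows why a comparison of two variances decides the onset of chaos. At unequal times, the correlations of a perturbation obey the conservation law (16). Gain or loss occurs only on the line $t=s$, and its rate is the curvature $-\ddot c(0+)=\Delta$. The product rule in (16) and the Cauchy–Schwarz inequality (14) do the work of the separation ansatz, the eigenvalue problem, the node count, and the perturbation expansion. On the probabilistic side, Appendix A treats the network and its copies at once, without response fields, auxiliary fields, or large deviations.

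The argument also gives quantitative information. Besides the bounds (18), integration of (17) in the stable phase yields the sum rule

$$
\int_0^\infty D(t)\,dt=\frac{\sigma^2}{2\,\big(c_0-g^2\langle\phi(x)^2\rangle\big)} ,
$$

which diverges at the transition. The ground-state formula for $\lambda_{\max}$ is no longer needed, but it can be recovered from the same identity (Appendix C).

We have kept both premises of Ref. [4]. The exponent is that of the infinite network, and we make no claim about exchanging the limits $N\to\infty$ and $t\to\infty$. Relaxation to stationarity at constant input amplitude is assumed, here as there. Appendix B proves that the stationary state exists for all $g,\sigma>0$ and is reached if the amplitude approaches $\sigma$ along a suitable schedule. The memory capacity, a separate result of Ref. [4], is not treated here.

## Appendix A: Proof of the mean-field limit

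We prove (3) and (4) for fixed $T$ and $\epsilon$ on an arbitrary bounded time interval. We use one fact about random matrices [22]: an $N\times N$ matrix of independent standard Gaussians has operator norm above $2\sqrt N+r$, for $r>0$, with probability at most $e^{-r^2/2}$.

*Reduction to finitely many matrix products.* Fill the diagonal of $J$ with independent centered Gaussians of variance $g^2/N$, and call the result $\hat J$. For $h>0$, let $[t]$ be the last point of the grid $-T,-T+h,\dots$ that does not exceed $t$. Define

$$
\hat{\mathbf x}^\alpha(t)=\mathbf b^\alpha(t)+\hat J\,\hat{\mathbf w}^\alpha([t]),
$$

where $\hat{\mathbf w}^\alpha$ is formed from $\hat{\mathbf x}^\alpha$ as in (2).

With probability tending to one, $\|J\|,\|\hat J\|\le3g$ and $\|J-\hat J\|=\max_i|\hat J_{ii}|\le gh$. Since $|w_i^\alpha|\le1$ and $|\dot w_i^\alpha|\le2$, the error $\delta(t)=\|\mathbf x^\alpha(t)-\hat{\mathbf x}^\alpha(t)\|$ then obeys $\delta(t)\le gh+3g\big(2h+\int_{-T}^t\delta\big)$. Gronwall's inequality gives

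$$
\delta(t)\le7gh\,e^{3g(t+T)}. \tag{A1}
$$

*Orthogonalization.* The matrix $\hat J$ acts only on the vectors $\hat{\mathbf w}^\alpha([t])$. List them chronologically as $\mathbf u_1,\dots,\mathbf u_n$, where $n$ does not depend on $N$. By construction,

$$
(\mathbf u_l)_i=U_l\big(b_i;\,(\hat J\mathbf u_1)_i,\dots,(\hat J\mathbf u_{l-1})_i\big).
$$

The functions $U_l$ do not depend on $N$ or $i$. They are bounded by one and are Lipschitz in their last $l-1$ arguments, uniformly in the path $b_i$.

For $N\ge n$, apply the Gram–Schmidt procedure to obtain orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$. If $\mathbf u_l$ already lies in the span of $\mathbf e_1,\dots,\mathbf e_{l-1}$, choose a unit vector $\mathbf e_l$ orthogonal to them by a fixed measurable rule. Then the vectors $\mathbf z_l=\hat J\mathbf e_l/g$ are independent standard Gaussian vectors, independent of $\mathbf b$.

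To see this, suppose inductively that, given $\mathbf b,\mathbf z_1,\dots,\mathbf z_{l-1}$, the restriction of $\hat J$ to the orthogonal complement of $\mathbf e_1,\dots,\mathbf e_{l-1}$ still has independent isotropic Gaussian rows of the original variance. These data determine $\mathbf e_l$. The components of such a row along $\mathbf e_l$ and perpendicular to it are independent. So $\mathbf z_l$ is standard Gaussian and independent of the data, and the hypothesis carries over to the next step.

Write $g\,\mathbf u_l=\sum_{j\le l}A_{lj}\mathbf e_j$, so that $|A_{lj}|\le g$ and $\hat J\mathbf u_l=\sum_jA_{lj}\mathbf z_j$. The matrix $Q=AA^{\mathsf T}$ has entries $g^2\,\mathbf u_l\cdot\mathbf u_j$. With $\zeta_i=((\mathbf z_1)_i,\dots,(\mathbf z_n)_i)^{\mathsf T}$, it therefore satisfies

$$
Q=\frac{g^2}{N}\sum_{i=1}^N(UU^{\mathsf T})(b_i;A\zeta_i). \tag{A2}
$$

*Law of large numbers.* For deterministic $A$, the right-hand side of (A2) is an average of independent, identically distributed, bounded terms. Its mean is $\Psi(AA^{\mathsf T})$, where

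$$
\Psi(Q)=g^2\big\langle(UU^{\mathsf T})(b;Z)\big\rangle,\qquad Z\sim\mathcal N(0,Q)\ \text{independent of }b.
$$

The average is Lipschitz in $A$, with a constant of order $N^{-1}\sum_i|\zeta_i|$, which is bounded in probability. The law of large numbers on a finite net thus gives convergence in probability uniformly over $|A_{lj}|\le g$. In particular, it applies to our random $A$, and $Q-\Psi(Q)\to0$.

The map $\Psi$ is continuous, and it preserves the compact set of covariance matrices with diagonal entries at most $g^2$. By uniform continuity, $Q-\Psi^n(Q)\to0$ as well. The leading $l\times l$ block of $\Psi(Q)$ depends only on the leading $(l-1)\times(l-1)$ block of $Q$. Hence the $n$th iterate $\Psi^n$ is a constant $Q_*=\Psi(Q_*)$, and $Q\to Q_*$ in probability.

Now $\hat{\mathbf x}^\alpha(t)=\mathbf b^\alpha(t)+\sum_jA_{lj}\mathbf z_j$, where $l$ is the index of $(\alpha,[t])$. We have $\mathbf z_l\cdot\mathbf z_j\to\delta_{lj}$ and $\mathbf b^\alpha(t)\cdot\mathbf z_j\to0$, and $A$ is bounded. So the products $\hat{\mathbf x}^\alpha(t)\cdot\hat{\mathbf x}^\beta(s)$ converge to the covariance $C_h$ of the Gaussian process $b^\alpha(t)+Z_l$, with $Z\sim\mathcal N(0,Q_*)$. For this process, the identity $Q_*=\Psi(Q_*)$ is Eq. (4) with $[t],[s]$ in place of $t,s$ in the double integral.

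*Removal of the grid.* The functions $C_h$ are uniformly bounded. By (A1), each product $\mathbf x^\alpha(t)\cdot\mathbf x^\beta(s)$ lies within $O(h)$ of the corresponding value of $C_h$, with probability tending to one. Consequently $C_h-C_{h'}=O(h+h')$, and $C_h$ converges to a covariance function as $h\to0$. The centered Gaussian process with this covariance satisfies (3). It satisfies (4) by dominated convergence. ∎

## Appendix B: Preparation of the stationary state

The proof of the theorem is unchanged if the intensity $\sigma^2$ in (1) is replaced by $S(t+T)$, where $S\ge0$ is bounded and tends to $\sigma^2$. The process $b$ is still Gaussian, and the covariance of $b^0$ still tends to $\sigma^2e^{-|t-s|}$. For arbitrary $g,\sigma>0$, we construct such a schedule $S$ for which (5) holds. The idea is to keep the variance constant. In this appendix, time is counted from the start.

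Let $c_0$ be the root of (8), and define $F$ with this variance. Solve $\dot c=-(c^2-2\int_0^cF)^{1/2}$ with $c(0)=c_0$. Convexity of $F$ and (8) give $\sigma^2c/c_0\le-\dot c\le c$, so $c$ is positive, decays, and solves (7). Its even extension solves (6), because the difference of the two sides is a bounded solution of $\ddot u=u$ on the whole line.

For $t\ge s\ge0$, consider

$$
C(t,s)=c_0e^{s-t}+\int_s^t\!dt'\int_0^s\!ds'\,e^{t'-t+s'-s}F(C(t',s')). \tag{B1}
$$

By (6), $c(t-s)$ solves this equation with the lower limit $0$ replaced by $-\infty$. Since $F$ is increasing and $F(0)=0$, iteration from $C=0$ produces a solution with $0\le C(t,s)\le c(t-s)$. Induction on the iterates also shows that $C(t+T,s+T)$ is nondecreasing in $T$.

Its limit $\bar c(t-s)$ solves (B1) with lower limit $-\infty$. Differentiating twice gives $\ddot{\bar c}=\bar c-F(\bar c)$. Since $\bar c(0)=c_0$ and $0\le\bar c\le c$, the conserved quantity leading to (8) forces $\dot{\bar c}(0+)=-\sigma^2$. Hence $\bar c=c$.

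Now choose the initial variance $c_0$ and the schedule

$$
S(t)=c_0-\int_0^te^{s-t}F(C(t,s))\,ds .
$$

It decreases to $c_0-\int_0^\infty e^{-u}F(c(u))\,du=\sigma^2$. Insert the symmetric extension of $C$ into the right-hand side of (4) for $\alpha=\beta=0$. The resulting diagonal value $R(t)$ obeys $\dot R=-2R+2c_0$ and $R(0)=c_0$, so $R\equiv c_0$. Off the diagonal, (4) then reduces to (B1). Thus $C$ solves (4).

Finally, Gaussian integration by parts shows that $\langle\phi(x)\phi(x')\rangle$ is Lipschitz in the covariance matrix of $(x,x')$. By Gronwall's inequality, the solution of (4) is unique. So $C$ is the limiting covariance of the network, and (5) holds.

## Appendix C: Relation to the ground-state energy

Ref. [4] expresses the exponent through the lowest eigenvalue $E_0$ of $-\partial_\tau^2+1-q(\tau)$. By Section II, the potential is an even well that approaches a limit less than one exponentially fast and from below. In one dimension such a well has an even, positive, exponentially decaying ground state $\psi$, with $E_0<1$.

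Put $\mu=\sqrt{1-E_0}$, so that $\ddot\psi=(\mu^2-q)\psi$. The covariance $\tilde k=e^{(1-\mu)(t+s)}k$ solves (13) with decay rate $\mu$ in place of $1$. Repeat (16) for $\tilde k$ with

$$
p=\psi,\qquad a=\dot\psi+\mu\psi=\int_\tau^\infty e^{\mu(\tau-u)}q(u)\psi(u)\,du\ge0,\qquad m=(\partial_t+\mu)\tilde k .
$$

This gives (17) with $\psi(0)$ in place of $\sigma^2$ and $\dot\psi(0)=0$ in place of $\Delta$. Since $a$ is integrable, the argument for $\Delta=0$ bounds $\tilde k(t,t)$ between two positive constants. Therefore $\lambda_{\max}=-1+\sqrt{1-E_0}$.
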